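# Dictionary-based Manifold Learning under Gaussian Noise of Any Known Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dictionary-based manifold learning parametrizes a $d$-dimensional manifold in $\mathbb R^D$ by $d$ interpretable functions. We study this problem under isotropic Gaussian noise of any known level $\sigma$. The manifold is closed and connected, with reach at least $\tau$, volume at most $V\tau^d$ and volume growth exponent $m\le\log_2V$. The density is comparable to uniform, and the dictionary has bounded Lipschitz gradients. For fixed $d$ and accuracy, we give an algorithm that selects a near-optimal set of functions from $D^2\exp\{O(\log V+\sigma^2m^2/\tau^2)\}$ samples, in time polynomial in this number and the dictionary size. The term $\sigma^2m^2/\tau^2$ is optimal up to a constant factor when $m$, $\sigma^2m/\tau^2$, $D$ and $V$ are large enough. With no restriction on growth and $\log V\le D\le V$, polynomially many samples in $V$ suffice if and only if $\sigma=O(\tau/\sqrt{\log V})$.

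## 1 Introduction

Scientists often describe a data manifold through a few meaningful quantities, such as the bond torsions of a molecule. Zhang, Koelle and Meilă [1] made the choice of these quantities a statistical problem. Their algorithm, TSLasso, estimates tangent spaces by local PCA and regresses them on the gradients of a dictionary of candidate functions.

Their recovery guarantee requires samples that lie exactly on the manifold, whereas molecular data are noisy. Their experiments suggest that the method tolerates moderate noise, and they also show it failing at a higher level. This raises two questions. How much noise can any selection method tolerate? Does having a short list of candidates remove the cost of denoising the manifold?

We answer both questions for Gaussian noise of known level $\sigma$, with the intrinsic dimension and the accuracy held fixed. Selection is possible at every such level, even when $\sigma$ exceeds the reach $\tau$. The noise costs a factor $\exp\{O(\sigma^2m^2/\tau^2)\}$ in sample size, where $m$ measures volume growth at scales above the reach. The ambient dimension enters only polynomially, although a typical noise vector has length $\sigma\sqrt D$.

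In the parameter range of Corollary 4.4(a), an exponent of this order is unavoidable, even for a dictionary of $d+1$ linear functions. Our algorithm also estimates the whole manifold at the same cost. Thus, in the worst case, the dictionary saves at most a constant factor in the exponent.

**Problem Statement.** We observe
$$y_i=\xi_i+\sigma z_i,\qquad \xi_i\sim\mu,\quad z_i\sim N(0,\mathbf I_D),\qquad i\in[n],$$
with all draws independent. The unknown distribution $\mu$ is supported on an unknown $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. Given a dictionary $\{f_j:j\in[p]\}$, we seek $d$ functions whose TSLasso loss on the *noiseless* manifold is nearly minimal.

Section 2 collects geometric facts, and Section 3 describes the algorithm. Section 4 states the upper and lower bounds, and Section 5 gives examples. Section 6 discusses earlier work. The proofs are in the supplement.

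## 2 Preliminaries: Reach and Volume Growth

Let $\mathcal M$ be a closed connected $C^2$ submanifold with reach at least $\tau$. Write $\mathbf T_\xi$ for an orthonormal basis of $\mathcal T_\xi\mathcal M$, and $\mathbf P_\xi=\mathbf T_\xi\mathbf T_\xi^\top$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The Hausdorff distance is $d_H$.

We use the following standard facts [4–6], stated for $\tau=1$ and $\xi,\xi'\in\mathcal M$.

- **(G1)** $\operatorname{dist}(\xi'-\xi,\mathcal T_\xi\mathcal M)\le|\xi'-\xi|^2/2$. Conversely, this inequality for all pairs implies reach at least $1$.
- **(G2)** $\|\mathbf P_\xi-\mathbf P_{\xi'}\|\le C|\xi-\xi'|$, and $\operatorname{dist}(\xi+u,\mathcal M)\le|u|^2/2$ for $u\in\mathcal T_\xi\mathcal M$.
- **(G3)** $c_d\delta^d\le\operatorname{vol}(\mathcal M\cap B(\xi,\delta))\le C_d\delta^d$ for $\delta\le1/4$. Hence $\operatorname{diam}\mathcal M\le C_d\operatorname{vol}\mathcal M$.

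We say that $\mathcal M$ has *growth exponent* $m$ if
$$\operatorname{vol}(\mathcal M\cap B(x,r\tau))\le r^m\tau^d\qquad\text{for all }x\in\mathbb R^D,\ r\ge2.\tag{1}$$
If $\operatorname{vol}\mathcal M\le V\tau^d$, then (1) always holds with $m=\log_2V$. By (G3) and Euclidean packing, it also holds with $m=C_dD$. The exponent can be much larger than $d$, because many sheets of $\mathcal M$ may pass through one ball.

## 3 The Deconvolved TSLasso Algorithm

The algorithm builds a weighted set of points near $\mathcal M$, with a tangent space at each, and evaluates the TSLasso loss on that set. The points are found from coarse to fine, using estimates of local averages of $\mu$.

### 3.1 Loss Function

Put $\mathbf X_{\xi,S}=\mathbf T_\xi^\top[\nabla f_j(\xi)]_{j\in S}$. Up to normalization, the population objective of [1] restricted to $S$ is
$$J(S)=\inf_{\mathbf B}\ \frac12\int\|\mathbf I_d-\mathbf X_{\xi,S}\mathbf B_\xi\|_F^2\,d\mu+\lambda\sum_{j\in S}\|\mathbf B_{j}\|_{L^2(\mu)},$$
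where $\mathbf B_j$ is row $j$ of the coefficient field. Substitute $\lambda b=\inf_{u>0}(b^2/2u+\lambda^2u/2)$ and minimize over $\mathbf B_\xi$ pointwise. This gives
$$J(S)=\min_u\ \frac12\int\Psi_u(\xi,\mathbf P_\xi)\,d\mu+\frac{\lambda^2}2\sum_ju_j,\tag{2}$$
where
$$\Psi_u(x,\mathbf T\mathbf T^\top)=\operatorname{tr}\Big(\mathbf I_d+\sum_ju_j\mathbf T^\top\nabla f_j(x)\nabla f_j(x)^\top\mathbf T\Big)^{-1}.$$
Here $u\ge0$ is supported on $S$. Comparison with $u=0$ lets us require $\sum_ju_j\le d/\lambda^2$.

A set $S$ of size $d$ is *$\varepsilon$-optimal* if $J(S)\le\min_{|S'|=d}J(S')+\varepsilon$. When the best set leads by more than $\varepsilon$, finding an $\varepsilon$-optimal set is exact support recovery.

### 3.2 Local Averages

Take $\tau=1$. A *stage at scale $\rho$* starts from a finite set $\mathcal A$ with $d_H(\mathcal A,\mathcal M)\le\rho$. We divide all lengths by $\rho$ and put
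$$\bar m=\min\{\log_2V,\ m(1+2\rho)\},\qquad \bar\sigma=\max\{\sigma/\rho,\ \bar m^{-1/2}\},\qquad R=\bar\sigma\sqrt K .$$
If necessary, we add noise so that its level is $\bar\sigma$. The integer $K$ is specified in Section 3.4.

For $a\in\mathcal A$, move the origin to $a$. Define a cell and a window by
$$\mathcal C=\{y:\langle y,b\rangle\le R|b|\ \text{ for all }b\in\mathcal A\},\qquad w_a(x)=\Pr(x+\sqrt2\,\bar\sigma z\in\mathcal C).$$
Let $U$ have density proportional to $(\sin u/u)^{2N}$, and define
$$\kappa_\eta(t)=\Pr(|t-\eta U/8|\le2\eta).$$
This kernel is nearly $1$ on $[0,\eta]$ and decays quickly beyond $3\eta$.

Lemmas A.3 and A.4 show how to estimate the $\mu$-integral of $w_a$ times a product of such radial kernels. They expand the kernels in moments of order $O(K)$. The full moment tensor has $D^{O(K)}$ entries, but on a manifold it has approximate rank $e^{O(K)}$ and can be learned one factor at a time.

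### 3.3 The Full Algorithm

Let $\theta=1/100$.

**Algorithm 1: RefineNet** (one stage, in rescaled units)

1. For each $a\in\mathcal A$, move the origin to $a$ and repeat steps 2 and 3 a total of $\lceil e^K\rceil$ times.
2. Draw independent $\omega_1,\dots,\omega_\ell\sim N(0,\mathbf I_D)$ and set
$$G(x)=\prod_{i=1}^\ell\cos^2\big(|x|/\sqrt\Lambda\big)\big(1+\langle\omega_i,x\rangle/\Lambda\big)^2.$$
Estimate the barycenter $b$ of the measure $w_a(x)\kappa_2(|x|)G(x)\,d\mu(x)$.
3. Accept $b$ if $|b|\le2$ and the estimate of
$$\int w_a(x)\,\kappa_\theta(|x-b|)\big(\kappa_{3\theta}(|x-b|)-\tfrac12\big)\,d\mu(x)\tag{3}$$
exceeds $e^{-K}$.
4. Return a maximal $1/4$-separated subset of all accepted points.

**Algorithm 2: Deconvolved TSLasso**

1. Start from the average of $D$ observations, at scale $\rho_0=C(V+\sigma)$. Apply RefineNet, halving the scale each time, until it is at most $h=\eta^2$. Call the result $\mathcal A$.
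2. Choose a maximal $\eta$-separated subset $\{a_i\}\subset\mathcal A$.
3. From the vectors $a-a_i$ with $a\in\mathcal A\cap B(a_i,\eta)$, choose $d$ in turn, each as far as possible from the span of the previous ones. Let $\hat{\mathbf P}_i$ project onto their span.
4. In a stage at scale $1$, estimate $\int w_{a_i}\chi_i\,d\mu$, where
$$\chi_i(x)=\kappa_{2\eta}(|x-a_i|)\prod_{j<i,\ |a_j-a_i|\le12\eta}\big(1-\kappa_{2\eta}(|x-a_j|)\big).$$
Let $\hat\mu_i$ be the positive part of the estimate.
5. Replace the integral in (2) by $\sum_i\hat\mu_i\Psi_u(a_i,\hat{\mathbf P}_i)$ to obtain $\hat J(S)$. Return a minimizer over $|S|=d$, up to error $\eta$.

### 3.4 Other Considerations

**Computation.** We count real arithmetic operations, with Gaussian draws and gradient evaluations as primitives. Eigendecompositions have polynomial cost. Step 5 examines at most $p^d$ sets, each by a search over a grid of constant size in $u$. Steps 1–4 do not use the dictionary.

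**Tuning.** The number $\Lambda$ is an absolute constant, and $\eta$ is a small constant determined by the accuracy. We take $\ell=\lceil C\bar m\rceil$, $N=5\ell$, and $K$ a large multiple of $\log V+\sigma^2m^2$.

## 4 Recovery Guarantee and Lower Bound

**Assumption 4.1.** The parameters below and the noise level $\sigma$ are known.

1. $\mathcal M$ is a closed connected $C^2$ submanifold of dimension $d\ge1$. It has reach at least $\tau$, volume at most $V\tau^d$ with $V\ge3$, and growth exponent $m\in[1,\log_2V]$.
2. The density of $\mu$ with respect to normalized volume lies in $[1/\pi_*,\pi_*]$.
3. On the $\tau$-neighborhood of $\mathcal M$, each $\nabla f_j$ has norm at most $\Gamma$ and is $\Gamma/\tau$-Lipschitz.

No incoherence or uniqueness condition is imposed on the dictionary. Write
$$s=\sigma/\tau,\qquad L=\log V.$$
In this section, $c$ and $C$ depend only on $d,\pi_*,\Gamma,\lambda,\varepsilon$.

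**Theorem 4.2.** *Under Assumption 4.1, Algorithm 2 uses at most*
$$n_0=D^2\exp\{C(L+s^2m^2)\}$$
*observations and runs in time polynomial in $n_0$ and $p^d$. With probability at least $9/10$,*
$$d_H(\mathcal A,\mathcal M)\le\varepsilon\tau,\qquad \max_{S\subset[p]}|\hat J(S)-J(S)|\le\varepsilon/3,$$
*and the returned set is $\varepsilon$-optimal.*

Let $n^*$ be the least sample size at which some procedure, with unlimited computation, returns an $\varepsilon$-optimal set with probability at least $9/10$ on every instance satisfying Assumption 4.1.

**Theorem 4.3.** *Suppose $\pi_*\ge2$, $\Gamma\ge1$, $0<\lambda\le1/4$ and $\varepsilon\le1/20$. If an integer $k\ge1$ satisfies*
$$s^2k\ge C,\qquad \min(D,m)\ge Ck,\qquad V\ge(s^2k)^{4k},$$
*then $n^*\ge\exp(cs^2k^2)$.*

*The bound already holds for two known distributions and a dictionary of $d+1$ ambient coordinates. Under each distribution, exactly one $d$-subset has rank $d$ almost everywhere.*

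The last property is the uniqueness assumption of [1].

**Corollary 4.4.** *Take $\pi_*,\Gamma,\lambda,\varepsilon$ as in Theorem 4.3.*

*(a) Suppose $D\ge m\ge C$, $s^2m\ge C$, $L\ge m\log(s^2m)$ and $\max(L,\log D)\le s^2m^2$. Then*
$$c\,s^2m^2\le\log n^*\le C\,s^2m^2 .$$

*(b) Let $m=\log_2V$, so that growth is unrestricted, and suppose $C\le L\le D\le V$. For $C/L\le s^2\le V^c$,*
$$c\,\frac{s^2L^2}{\log^2(s^2L)}\le\log n^*\le C\,s^2L^2 .$$

*(c) Let $m=\log_2V$, $L\le D\le V$ and $V\to\infty$. Then $n^*=V^{O(1)}$ if and only if $\sigma=O(\tau/\sqrt{\log V})$.*

The two bounds have a common explanation. Separating a point from surroundings whose mass grows like $r^m$ calls for frequencies of order $m/\tau$. The noise damps these frequencies by $\exp(-cs^2m^2)$. The lower bound uses two knots on a torus that run in nearly perpendicular directions but share all moments up to order $cs^2k^2$.

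## 5 Examples

**Bounded growth.** If $m$ is bounded, as it is for fixed $D$, then $D^2V^Ce^{Cs^2}$ samples suffice. The cost stays polynomial up to $\sigma$ of order $\tau\sqrt{\log V}$.

**Noise equal to the reach.** For $\sigma=\tau$, unrestricted growth and $L\le D\le V$, the optimal sample size is $\exp\{(\log V)^{2-o(1)}\}$.

**Dimension zero.** The net refinement also applies to finite sets, that is, to Gaussian mixtures.

**Corollary 5.1.** *Consider a mixture of Gaussians with known covariance $\sigma^2\mathbf I_D$ and weights at least $1/V$. Suppose the means are $\Delta$-separated and lie in a known ball of radius $\rho_0\Delta$, where $V,\rho_0\ge3$. For fixed $\varepsilon<1/4$, all means can be estimated within $\varepsilon\Delta$, with probability at least $9/10$, using samples and time*
$$(D\log\rho_0)^{C}\,V^{C(1+\sigma^2\log V/\Delta^2)},\qquad C=C(\varepsilon).$$

This is polynomial at separation $\Delta=c\sigma\sqrt{\log V}$ for every fixed $c>0$, in any ambient dimension.

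## 6 Discussion and Related Work

ManifoldLasso [2], TSLasso [1] and isometry pursuit [3] select functions by sparse regression on gradients. The end-to-end guarantee in [1] is noiseless. Aamari and Levrard [6] obtain tangent space rates under small bounded noise.

For Gaussian noise in fixed ambient dimension, Genovese et al. [7] estimate the manifold by deconvolution. They show that the minimax Hausdorff error decays only logarithmically in $n$. We therefore fix the accuracy and study the dependence on noise and geometry. Fefferman, Ivanov, Lassas and Narayanan [8] allow arbitrarily large constant noise at a cost polynomial in $D$. They assume that each point of $\mathcal M$ lies on the boundary of a ball of fixed radius containing $\mathcal M$. Theorem 4.2 needs no such assumption, although it returns a net with tangent spaces and theirs returns a smooth manifold.

The closest techniques come from mixtures of $k$ spherical Gaussians. Regev and Vijayaraghavan [9] showed that separation $C\sqrt{\log k}$, for large $C$, allows polynomial sample size, and that $o(\sqrt{\log k})$ does not. Corollary 4.4(c) is the counterpart for manifolds. Qiao et al. [10] used Fourier methods to find the trade-off between separation and dimension when the dimension is small. In our bounds, the growth exponent takes the place of that dimension.

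Liu and Li [11] obtained polynomial time at separation $(\log k)^{1/2+c}$. Diakonikolas and Kane [12] reached order $\sqrt{\log k}$ under an additional boundedness condition. The successive projection of moment tensors in Lemma A.3 comes from these two papers. Here it is used in trace norm, so that radial band-limited kernels can be evaluated without an exponential cost in $D$. Those kernels are what allow localization below the noise scale.

Reweighting by random squared linear forms appears in Barak, Kelner and Steurer [13]. Splitting Gaussian noise into independent copies is standard. The lower bound combines moment matching [14] with rank-one lattice rules [15], chosen so that they can be joined into a curve of large reach.

Some questions remain. In terms of volume alone, Corollary 4.4(b) leaves a factor $\log^2(s^2L)$ in the exponent. We have not optimized the dependence on $D$, $d$ or $\varepsilon$, and the constants are too large to suggest a practical method. Unknown or state-dependent noise is not covered.

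# Supplementary Materials

## A Proofs

### A.1 Regular Measures and Stages

Call a probability measure $\mu$ with compact support $X$ *$(d,V,m)$-regular* if, for some possibly unknown $v\ge1/V$,
$$\mu(B(x,\delta))\ge v\delta^d\quad(x\in X,\ 0<\delta\le1),\qquad \mu(B(x,t))\le vt^m\quad(x\in\mathbb R^D,\ t\ge2).$$
We allow $d=0$. The second condition is automatic for $m=\log_2V$, so we assume $1\le m\le\log_2V$.

**Proposition A.1.** *Let $\mu$ be $(d,V,m)$-regular and supported in a known ball of radius $\rho_0\ge3$. Fix $h\in(0,1)$ and put*
$$K=\lceil C_*(L+\sigma^2m^2+\log\log\rho_0)\rceil,$$
*with $C_*=C_*(d,h)$ large. With probability at least $0.99$, repeated use of RefineNet returns a set $\mathcal A$ with $d_H(\mathcal A,X)\le h$ and $|\mathcal A|\le CV$. It uses $D^2e^{CK}$ samples and time $D^Ce^{CK}$.*

Until the end of Section A.3, constants depend only on $d$ and $h$, and $C_*$ is chosen last. Consider a stage at scale $\rho\ge h$ with $|\mathcal A|\le CV$. In rescaled units,
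$$\mu(B(x,\delta))\ge v(h\delta)^d\quad(x\in X,\ \delta\le1),\qquad \mu(B(x,t))\le vt^{\bar m}\quad(t\ge2).\tag{4}$$
The second bound uses $(1+\rho)^m\le t^{2m\rho}$.

Also $\bar\sigma^2\bar m^2\le9\sigma^2m^2/h^2+2L$ and $R^2\ge K/\bar m$. For any constant $C$ fixed in advance, we may therefore assume
$$K\ge C(L+\bar\sigma^2\bar m^2),\qquad R\ge C,\qquad |\mathcal A|\le e^{K/32}.\tag{5}$$
Fix $a\in\mathcal A$ as the origin and write $w=w_a$.

**Lemma A.2.**

*(i) For $N\ge2$, the kernel $\kappa_\eta$ is even and entire of exponential type at most $16N/\eta$. It satisfies*
$$\kappa_\eta\ge1-8^{-N}\ \text{ on }[0,\eta],\qquad \kappa_\eta(t)\le(\eta/2t)^N\ \text{ for }t\ge3\eta.$$

*(ii) We have $w\ge1-e^{-K/32}$ on $B(0,R/2)$. If $x\in X$ and $|x|=tR$ with $t\ge4$, then $w(x)\le e^{-Kt^2/16}$.*

*Proof.* (i) The function $(\sin u/u)^{2N}$ has type $2N$, and its integral over $|u|\le1/N$ is at least $1/N$. Hence $\Pr(|U|\ge u)\le2u^{1-2N}\le u^{-N}$ for $u\ge2$. The claims follow from the definition of $\kappa_\eta$.

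(ii) If $|x|\le R/2$, each constraint defining $\mathcal C$ fails with probability at most $e^{-R^2/16\bar\sigma^2}=e^{-K/16}$. Sum over $\mathcal A$.

For the second claim, take $b\in\mathcal A$ within distance $1$ of $x$. Then $\langle x,b/|b|\rangle-R\ge|x|-2-R\ge|x|/2$. Apply the Gaussian tail bound to this one constraint. ∎

### A.2 Estimating Local Averages

Put $\tilde x=(1,x/R)\in\mathbb R^{D+1}$ and
$$\mathbf A=\int w(x)\,(\tilde x\tilde x^\top)^{\otimes2K}\,d\mu(x).$$
Lemma A.2(ii) gives
$$\sup_{x\in X}w(x)(|\tilde x|+3)^{8K}\le e^{CK}.\tag{6}$$

**Lemma A.3.** *From $D^2e^{CK}$ fresh observations one can compute a representation of a matrix $\hat{\mathbf A}$ such that $\|\hat{\mathbf A}-\mathbf A\|_1\le e^{-2K}$ with probability at least $1-e^{-K}$. Computing it, and evaluating $\operatorname{tr}\big(\hat{\mathbf A}(\mathbf O_1\otimes\dots\otimes\mathbf O_{2K})\big)$ for any given matrices $\mathbf O_j$, take time $D^Ce^{CK}$.*

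*Proof.* **Splitting.** Let $y=x+\bar\sigma z$ and draw an independent standard Gaussian $z'$. Given $x$, the vectors $y_0=y+\bar\sigma z'$ and $y_*=y-\bar\sigma z'$ are independent $N(x,2\bar\sigma^2\mathbf I)$.

Draw independent $g_1,\dots,g_{4K}\sim N(0,8R^2\mathbf I)$ with average $\bar g$, and set $y_j=y_*+g_j-\bar g$. Since $\bar g$ has covariance $2\bar\sigma^2\mathbf I$, the $y_j$ are independent $N(x,8R^2\mathbf I)$ given $x$. They are also independent of $y_0$ given $x$. Thus $\tilde y_j=(1,y_j/R)$ has conditional mean $\tilde x$ and second moment matrix at most $(|\tilde x|^2+8)\mathbf I$.

**Projection.** Let $\delta=e^{-C'K}$, with $C'$ chosen below. By (4), $X$ has a $\delta$-net of at most $r=\lceil V(2/h\delta)^d\rceil$ points.

We build maps $\mathbf E_j$ on $(\mathbb R^{D+1})^{\otimes j}$, each with at most $r$ orthonormal rows, starting from $\mathbf E_0=1$. Set
$$\mathbf F_j=\mathbf E_{j-1}\otimes\mathbf I,\qquad \mathbf C_j=\int w\,(\mathbf F_j\tilde x^{\otimes j})(\mathbf F_j\tilde x^{\otimes j})^\top d\mu .$$
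An unbiased estimate of $\mathbf C_j$ from one observation is
$$1\{y_0\in\mathcal C\}\ \mathbf F_j(\tilde y_1\otimes\dots\otimes\tilde y_j)\,\big(\mathbf F_j(\tilde y_{j+1}\otimes\dots\otimes\tilde y_{2j})\big)^\top .$$
The rows of $\mathbf F_j$ are unit vectors. So each entry has second moment at most $\sup_Xw(|\tilde x|^2+8)^{2j}\le e^{CK}$.

Average over fresh observations and symmetrize to obtain $\hat{\mathbf C}_j$. By Markov's inequality, $D^2r^4\delta^{-4}e^{CK}$ observations give
$$\|\hat{\mathbf C}_j-\mathbf C_j\|_F\le\delta^2/r\qquad\text{for all }j\le2K$$
with the stated probability. Let the rows of $\mathbf U_j$ be the top $r$ eigenvectors of $\hat{\mathbf C}_j$, or all of them if there are fewer. Put $\mathbf E_j=\mathbf U_j\mathbf F_j$.

**Error.** Let $e_j(x)=|\mathbf F_j\tilde x^{\otimes j}|^2-|\mathbf E_j\tilde x^{\otimes j}|^2$, so that $0\le e_j\le|\tilde x|^{2j}$. If $x'$ is the net point nearest to $x$, then
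$$|\tilde x^{\otimes j}-\tilde x'^{\otimes j}|\le j\delta(|\tilde x|+1)^j.$$
By (6), projection onto the span of the vectors $\mathbf F_j\tilde x'^{\otimes j}$ loses at most $e^{CK}\delta^2$ of the trace of $\mathbf C_j$. The empirical eigenspace loses at most $2\delta^2$ more. Hence $\int we_j\,d\mu\le e^{CK}\delta^2$.

Put $\boldsymbol\Pi=\mathbf E_{2K}^\top\mathbf E_{2K}$. Telescoping, the Cauchy–Schwarz inequality and (6) give
$$\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf A)=\sum_{j=1}^{2K}\int w\,|\tilde x|^{2(2K-j)}e_j\,d\mu\le e^{CK}\delta .$$
Since $\mathbf A\succeq0$,
$$\|\mathbf A-\boldsymbol\Pi\mathbf A\boldsymbol\Pi\|_1\le2\big(\operatorname{tr}\mathbf A\cdot\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf A)\big)^{1/2}\le e^{CK}\sqrt\delta .$$
The matrix
$$\hat{\mathbf A}=\mathbf E_{2K}^\top\mathbf U_{2K}\hat{\mathbf C}_{2K}\mathbf U_{2K}^\top\mathbf E_{2K}$$
is within $\delta^2$ of $\boldsymbol\Pi\mathbf A\boldsymbol\Pi$ in trace norm. The constants in these error bounds do not depend on $C'$. A large $C'$ therefore gives the required accuracy, and $r=e^{O(K)}$.

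**Computation.** Only the matrices $\mathbf U_j$ and $\hat{\mathbf C}_{2K}$ are stored. The maps $\mathbf E_j$ act on product vectors recursively. The matrices $\mathbf H_j=\mathbf E_j(\mathbf O_1\otimes\dots\otimes\mathbf O_j)\mathbf E_j^\top$ satisfy $\mathbf H_j=\mathbf U_j(\mathbf H_{j-1}\otimes\mathbf O_j)\mathbf U_j^\top$. All matrices in these recursions have size at most $r(D+1)$. ∎

**Lemma A.4.** *Let $\varphi(x)=\prod_{i=1}^k\psi_i(|x-b_i|)$, with $k$ bounded by a constant and $|b_i|\le R$. Suppose each $\psi_i$ is even, entire of type at most $\Omega$, and bounded by $1$ on $\mathbb R$. Let*
$$Q(x)=\prod_{i=1}^\ell(1+\langle\omega_i,x\rangle/\Lambda)^2,$$
*with $\ell\ge0$, $\Lambda\ge1$ and independent $\omega_i\sim N(0,\mathbf I)$. Suppose*
$$(k\Omega+2\ell+1)R\le K/100.\tag{7}$$
*On the event of Lemma A.3, the integrals $I_0=\int w\varphi Q\,d\mu$ and $I_1=\int w\varphi Q\,x\,d\mu$ can be estimated in time $D^Ce^{CK}$, with*
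$$\mathbb E_\omega\big(|\hat I_0-I_0|+|\hat I_1-I_1|\big)\le e^{-K}.$$

For $\ell=0$ the bound is deterministic and holds for all such $\varphi$ at once. By (5), condition (7) holds whenever $k\Omega+\ell=O(\bar m)$, which is the case in every use below.

*Proof.* Expand $\varphi$ in the variables $|x-b_i|^2$. Bernstein's inequality gives $|\psi_i^{(j)}(0)|\le\Omega^j$. So the coefficients of total degree $j$ have absolute sum at most $(k\Omega)^{2j}/(2j)!$.

The terms with $j>K$ contribute at most $4^{-K}e^{2k\Omega(|x|+R)}$. Also $(1+|x|)\,\mathbb EQ(x)\le e^{(2\ell+1)|x|}$. By (7) and Lemma A.2(ii), dropping these terms causes an expected error of at most
$$4^{-K}\sup_{x\in X}w(x)\,e^{K(|x|/R+1)/50}\le4^{-K}e^{K/10}.$$

Each remaining term is a product of at most $2K$ factors of the form $\tilde x^\top\mathbf O\tilde x$:

- For $|x-b_i|^2$, we have $\|\mathbf O\|\le4R^2$.
- For $\langle u,x\rangle$ with $|u|=1$, we have $\|\mathbf O\|\le R$.
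- For a factor of $Q$, we have $\mathbf O=\zeta_i\zeta_i^\top$, where $\zeta_i=(1,R\omega_i/\Lambda)$ and $\mathbb E\zeta_i\zeta_i^\top\preceq R^2\mathbf I$.

Pad the product with factors $1$, for which $\|\mathbf O\|=1$. Its integral against $w\,d\mu$ is then a trace against $\mathbf A$, and we replace $\mathbf A$ by $\hat{\mathbf A}$.

To bound the error, expand $\hat{\mathbf A}-\mathbf A$ in singular vectors. Contracting a unit tensor with $\zeta_1,\dots,\zeta_\ell$ gives expected squared norm at most $R^{2\ell}$. The other factors are bounded by their operator norms, uniformly in $u$. By Cauchy–Schwarz, the expected total error is at most
$$2R^{2\ell+1}e^{2k\Omega R}\,\|\hat{\mathbf A}-\mathbf A\|_1\le2e^{K/50-2K}.$$
The two errors sum to at most $e^{-K}$. There are at most $(K+1)^k$ terms to evaluate for each coordinate. ∎

### A.3 Proof of Proposition A.1

**Lemma A.5.** *Let $x_0\in X$ with $|x_0|\le1$. On the event of Lemma A.3, one execution of step 2 of RefineNet gives $|b-x_0|\le\theta/2$ with probability at least $e^{-4\ell}$.*

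*Proof.* Put $\alpha=\theta/4$ and $d\nu=w(x)\kappa_2(|x|)\,d\mu$. We first analyze the shifted law $\omega_i\sim N(x_0,\mathbf I)$.

Let $g$ be one factor of $G$. For $|x|\le6$ and $\Lambda\ge100$, Taylor expansion shows that both $\log\mathbb Eg(x)$ and $\frac12\log\mathbb Eg(x)^2$ lie within $C_0/\Lambda^2$ of
$$\frac{2\langle x_0,x\rangle-|x|^2}{\Lambda}=\frac{|x_0|^2-|x-x_0|^2}{\Lambda}.$$
Here $C_0\ge1$ is absolute. For $|x|>6$ we have $\mathbb Eg(x)\le|x|^2$. Fix $\Lambda=100C_0/\alpha^2$ and put $\beta=C_0/\Lambda^2$, so that $\alpha^2/\Lambda=100\beta$.

Define
$$Z=\int_{B(x_0,\alpha/2)}G\,d\nu,\qquad W=\int_{|x-x_0|>\alpha}|x-x_0|\,G\,d\nu,$$
$$z=\nu(B(x_0,\alpha/2))\,e^{\ell|x_0|^2/\Lambda-26\beta\ell}.$$
By (4) and Lemma A.2, $\nu(B(x_0,\alpha/2))\ge cv$. Thus $\mathbb EZ\ge z\ge cve^{-\ell/2}$.

Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le e^{2\beta\ell}\mathbb EZ$. By the Paley–Zygmund inequality,
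$$\Pr(Z\ge z/2)\ge\tfrac14e^{-4\beta\ell}.$$
Splitting $W$ at $|x|=6$ gives
$$\mathbb EW\le7v\,6^{\bar m}e^{\ell|x_0|^2/\Lambda-99\beta\ell}+2\int_{|x|>6}|x|^{2\ell+1-N}d\mu .$$
Take $N=5\ell$ and $\ell\ge2\bar m+1$. Summing (4) over dyadic shells bounds the last term by $ve^{-\ell}$. Hence
$$\mathbb EW/z\le C6^{\bar m}e^{-73\beta\ell}+Ce^{-\ell/2}.$$
For $\ell=\lceil C\bar m\rceil$ with $C$ large, Markov's inequality gives $\Pr(W>\alpha z/4)\le\frac18e^{-4\beta\ell}$.

So the event $\{Z\ge z/2,\ W\le\alpha z/4\}$ has shifted probability at least $e^{-\ell}$. On this event, $G\,d\nu$ has mass at least $z/2$, and its barycenter is within $3\alpha/2$ of $x_0$.

The likelihood ratio of the shifted law to the centered law has second moment $e^{\ell|x_0|^2}\le e^\ell$. By Cauchy–Schwarz, the event has centered probability at least $e^{-3\ell}$.

Apply Lemma A.4 with $\psi_1=\kappa_2$ and $\psi_2(t)=\cos^{2\ell}(t/\sqrt\Lambda)$. The estimation error is at most $e^{-K/2}$, except with probability $e^{-K/2}$. We have $z\ge ce^{-\ell/2}/V$, and $K$ is a large multiple of $\ell+L$. Such an error therefore moves the ratio $b=\hat I_1/\hat I_0$ by at most $\alpha/2$. Finally, $e^{-3\ell}-e^{-K/2}\ge e^{-4\ell}$. ∎

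**The acceptance test.** If $\operatorname{dist}(b,X)\ge9\theta$, the integrand in (3) is nonpositive on $X$. By Lemma A.4, $b$ is rejected.

Suppose instead that $|b|\le2$ and $\operatorname{dist}(b,X)\le\theta/2$. The integrand is nonnegative on $B(b,3\theta)$. It is at least $1/8$ on $B(b,\theta)$, a ball of mass at least $v(h\theta/2)^d$. The negative contribution has absolute value at most
$$\int_{|x-b|\ge3\theta}\kappa_\theta(|x-b|)\,d\mu\le v\sum_{j\ge0}(6\cdot2^j)^{\bar m-N}\le2v\,6^{\bar m-N}.$$
So (3) is at least $cv>2e^{-K}$, and $b$ is accepted.

**Induction over scales.** Fix a $\theta$-net of $X$ of size at most $CV$. Each of its points is within distance $1$ of some $a\in\mathcal A$. By Lemma A.5 and the $\lceil e^K\rceil$ repetitions, each has an accepted point within $\theta/2$, except with total probability $e^{-K}$.

All accepted points are within $9\theta$ of $X$. The returned set is therefore within Hausdorff distance $1/4+3\theta/2<1/2$ of $X$. Its nearest points in $X$ are $0.07$-separated, so (4) bounds its size by $CV$, with $C$ independent of the stage.

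Start from the center of the given ball. There are $O(\log(\rho_0/h))\le e^{K/32}$ stages. Each calls Lemma A.3 at most $e^{K/32}$ times, on fresh samples. A union bound completes the proof. ∎

### A.4 Proof of Theorem 4.2

Take $\tau=1$. By (G3) and (1), $\mu$ is $(d,CV,m+C)$-regular with $v=c/\operatorname{vol}\mathcal M$. We run the stages with these parameters.

With probability at least $0.99$, the average of $D$ observations is within $\operatorname{diam}\mathcal M+10\sigma\le\rho_0$ of every point of $\mathcal M$. Proposition A.1 with $h=\eta^2$ then gives $\mathcal A$, with $K\le C(L+s^2m^2)$. Let $\xi_i\in\mathcal M$ be nearest to $a_i$. The constants that multiply $\eta$ or $\eta^2$ below do not depend on $\eta$.

**Tangent spaces.** By (G1), every vector considered in step 3 is within $C\eta^2$ of $\mathcal T_{\xi_i}\mathcal M$. By (G2), every tangent vector of length $\eta/2$ is within $C\eta^2$ of one of them.

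At each of the $d$ choices, some tangent direction is orthogonal to all previous choices. So the chosen vector has residual at least $\eta/4$. The chosen vectors have lengths at most $\eta$ and span a parallelepiped of volume at least $(\eta/4)^d$. Their least singular value is thus at least $c_d\eta$, and
$$\|\hat{\mathbf P}_i-\mathbf P_{\xi_i}\|\le C\eta .$$

**Weights.** The balls $B(\xi_i,\eta/4)$ are disjoint. By (G3), each $\chi_i$ has at most $C_d$ factors. Lemma A.4 therefore gives, with probability at least $0.99$,
$$\sum_i\Big|\hat\mu_i-\int w_{a_i}\chi_i\,d\mu\Big|\le|\mathcal A|e^{-K}\le\eta.$$

Fix $x\in\mathcal M$. Put $k_i=\kappa_{2\eta}(|x-a_i|)$ and $I=\{i:|x-a_i|\le6\eta\}$. Counting the disjoint balls by (4) gives
$$\sum_{i\notin I}k_i\le C_\eta\sum_{j\ge0}(6\cdot2^j)^{\bar m-N}\le\eta,$$
when $N$ is a large multiple of $\bar m$.

Any two centers indexed by $I$ are within $12\eta$ of each other, and some center is within $2\eta$ of $x$. Hence
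$$\sum_{i\in I}k_i\prod_{j\in I,\,j<i}(1-k_j)=1-\prod_{i\in I}(1-k_i)\in[1-\eta,1].$$
For $i\in I$, the remaining factors of $\chi_i(x)$ have product in $[1-\eta,1]$, and $w_{a_i}(x)\in[1-\eta,1]$. It follows that
$$\sum_{i\in I}w_{a_i}\chi_i(x)\in[1-3\eta,1],\qquad \sum_{i\notin I}w_{a_i}\chi_i(x)\le\eta .\tag{8}$$

**Loss.** We have $0\le\Psi_u\le d$. The map $\mathbf H\mapsto\operatorname{tr}(\mathbf I+\mathbf H)^{-1}$ is $1$-Lipschitz in trace norm on positive semidefinite matrices. Apply this to $\mathbf H=\sum_ju_j\mathbf P\nabla f_j\nabla f_j^\top\mathbf P$ to get
$$|\Psi_u(x,\mathbf P)-\Psi_u(x',\mathbf P')|\le\frac{2d\Gamma^2}{\lambda^2}\big(|x-x'|+\|\mathbf P-\mathbf P'\|\big).$$
Together with (8) and (G2), this gives
$$\Big|\sum_iw_{a_i}\chi_i(x)\Psi_u(a_i,\hat{\mathbf P}_i)-\Psi_u(x,\mathbf P_x)\Big|\le C\eta .$$
Integrating shows that the two objectives differ by at most $C\eta$, uniformly in $u$. So $|\hat J(S)-J(S)|\le C\eta$ for every $S$. Choose $\eta=c\min(\varepsilon,1)$. ∎

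### A.5 Proof of Theorem 4.3

Take $\tau=1$, $K=\lfloor cs^2k^2\rfloor$ and $\rho=\sigma\sqrt K/8$, with $c$ small. The hypothesis $s^2k\ge C$ makes $K/k$ as large a constant as we need. Choose a prime $q$ with
$$(24K/k)^{k+1}\le q\le2(24K/k)^{k+1}.$$

Fix a smooth function $\psi$ that is constant on $[0,\pi]$ and satisfies $\psi(t+2\pi)=\psi(t)+1$. For $a_1,\dots,a_k\in\{0,\dots,q-1\}$, define a curve in $\mathbb C^{k+2}$ by
$$\gamma(t)=(\rho e^{it},g(t)),\qquad g(t)=\Big(\rho e^{2\pi i\psi(t)/q},\ \big(\tfrac{c_0\rho}{\sqrt k}e^{2\pi ia_j\psi(t)/q}\big)_{j\le k}\Big),$$
for $t\in\mathbb R/2\pi q\mathbb Z$. For a small absolute $c_0$ and large $q$, we have $|g'|,|g''|\le\rho/100$.

**Choice of the $a_j$.** Put $\beta=k/(300K)$ and $\Delta=c_0\beta\rho$. We claim that the $a_j$ can be chosen with two properties.

1. No nonzero $(n_0,\dots,n_k)\in\mathbb Z^{k+1}$ with $\sum|n_j|\le K$ satisfies $n_0+\sum_{j\ge1}n_ja_j\equiv0\pmod q$.
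2. $|g(t+2\pi l)-g(t)|\ge\Delta$ whenever the integer $l$ is not divisible by $q$.

Draw the $a_j$ independently and uniformly. There are at most $(4eK/k)^{k+1}\le q/4$ vectors to consider in property 1. Since $q>K$ is prime, each satisfies the congruence with probability at most $1/q$.

The distance in property 2 does not depend on $t$. For $|l|\le q/2$, the first coordinate of $g$ contributes at least $4\rho|l|/q$. So only the values $0<|l|\le\beta q$ can fail.

For such $l$, the angles $\vartheta_j=2\pi la_j/q$ are independent and uniform on a grid. Since $1/q\le\beta$,
$$\Pr\Big(\sum_j|e^{i\vartheta_j}-1|^2\le\beta^2k\Big)\le e^k\Big(\frac1q\sum_{n\in\mathbb Z}e^{-16n^2/q^2\beta^2}\Big)^k\le(2e\beta)^k.$$
Property 2 thus fails with probability at most $q(2e\beta)^{k+1}\le2(48e/300)^{k+1}<1/2$. This proves the claim.

Since $\Delta=c_0\sigma k/(2400\sqrt K)$, a small $c$ gives $\rho\ge\Delta\ge4$.

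**Reach.** Write $t'=t+2\pi l+u$ with $|u|\le\pi$, and let $H=|\gamma(t')-\gamma(t)|$. Always $H\ge2\rho|u|/\pi$.

If $q$ divides $l$, the chord is within $0.505\rho u^2\le H^2/2$ of the tangent line at $\gamma(t)$.

Otherwise, we also have $H\ge\Delta-\rho|u|/100$. The two lower bounds give $H\ge\Delta/2\ge2$, so the distance to the tangent line is at most $H\le H^2/2$.

The curve is therefore embedded, and by (G1) its reach is at least $1$.

**Indistinguishability.** Let $\mu_1$ be the law of $\gamma(t)$ for uniform $t$. Let $\mu_2$ be its image under the exchange of the first two complex coordinates. Both measures lie on the same product of $k+2$ circles.

Consider a nonconstant character of this torus whose frequency has $\ell_1$-norm at most $K$. If it involves a coordinate of $g$, then by property 1 the shift $t\mapsto t+2\pi$ multiplies it by a nontrivial root of unity. Otherwise it is a nonzero power of $e^{it}$. In both cases its $\mu_1$-mean is zero.

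Hence $\mu_1$ and $\mu_2$ both agree with Haar measure on all polynomials of degree at most $K$. Let $p_1,p_2$ be the densities after adding noise, and let $\phi$ be the density of $N(0,\sigma^2\mathbf I)$. The supports lie in the ball of radius $\sqrt3\rho$. By Cauchy–Schwarz,
$$\begin{aligned}\Big(\int|p_1-p_2|\Big)^2&\le\int\frac{(p_1-p_2)^2}{\phi}=\sum_{j>K}\frac{\big|\int x^{\otimes j}\,d(\mu_1-\mu_2)\big|^2}{j!\,\sigma^{2j}}\\&\le4\sum_{j>K}\frac{(3K/64)^j}{j!}\le e^{-2K}.\end{aligned}$$
With $n$ observations, the total variation distance is at most $ne^{-K}/2$. Distinguishing the two laws with probability $9/10$ requires $n\ge e^K$.

**The two instances.** Take the product of each curve with $d-1$ unit circles carrying the uniform distribution. This preserves the total variation bound and the reach bound.

The density is within a factor $1.01$ of uniform. The volume is at most $C_d\rho q\le(s^2k)^{4k}$. The manifolds lie in a subspace of dimension $2k+2d+2$, so they have growth exponent $C_dk$. Both therefore satisfy Assumption 4.1.

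Let $f_1,f_2$ be the real parts of the first two complex coordinates. Let $f_3,\dots,f_{d+1}$ be the real parts of the added circles. On the first manifold, the tangential gradient of $f_2$ vanishes on a set of probability at least $1/2$. The only $d$-subset of rank $d$ almost everywhere is thus the one that omits $f_2$.

Gradients belonging to different factors are orthogonal, so (2) is a sum over the $d$ factors. We bound each contribution on the first manifold.

- A factor with no selected function contributes $1/2$.
- The tangential gradient of $f_2$ has norm at most $C/q\le\lambda$. Giving it weight $u_2$ lowers the integral term by at most $\lambda^2u_2/2$, so it never lowers the loss.
- For every other $f_j$, the arclength derivative $x$ along its factor has $|x|\le1$ and $\mathbb Ex^2\ge0.49$. Taking $u_j=1$ shows that this factor contributes at most $1/2-0.49/4+\lambda^2/2<0.41$.

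The only $\varepsilon$-optimal set therefore omits $f_2$. On the second manifold, by symmetry, it omits $f_1$. A successful selector distinguishes the two laws, so $n^*\ge e^K$. ∎

### A.6 Proofs of the Corollaries

*Corollary 4.4.* The upper bounds follow from Theorem 4.2. For the lower bounds, apply Theorem 4.3 with $k=\lfloor c'm\rfloor$ in (a), and with $k=\lfloor c'L/\log(s^2L)\rfloor$ in (b), for a small constant $c'$.

For (c), if $s^2L$ is bounded, Theorem 4.2 gives $n^*=V^{O(1)}$. Suppose instead that $s^2L\to\infty$ along a subsequence. Since noise can be added to the data, $n^*$ is nondecreasing in $\sigma$, and we may replace $s$ by $\min(s,1)$. Part (b) then gives $\log n^*/L\to\infty$ along that subsequence. ∎

*Corollary 5.1.* Measure lengths in units of $\Delta$. The mixing distribution is $(0,V,\log_2V)$-regular with $v=1/V$. Apply Proposition A.1 with $h=\varepsilon$. A maximal $1/2$-separated subset of the output contains exactly one point within $\varepsilon$ of each mean. ∎
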